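# Measurement Lower Bounds from the Height of the Gaussian Density

Claude

*Autonomous unpublished manuscript*

***Abstract*—Price and Woodruff used the Shannon-Hartley theorem to prove two lower bounds on linear measurements: (1) $\Omega(n^{1-2/p})$ for estimating the $p$-th frequency moment, and (2) $\Omega(k\log(n/k)/\log C)$ for $C$-approximate $\ell_2/\ell_2$ sparse recovery. We derive both from pointwise bounds on the Gaussian density. The proof of (2) needs only Markov's inequality, a union bound and the volume of the $\ell_1$ ball. It uses no entropy, error-correcting code or concentration of measure, and it treats all $k\le n$ at once. We also note that least squares decoding matches (2) up to an additive $O(k)$.**

## I. Introduction

Let $S$ be a random variable with finitely many values, and let $Y\in\mathbb R^m$ have density $p_s$ when $S=s$. A decoder $D$ sees $Y$ and gives an answer. For each $s$, certain answers are designated as correct.

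*Lemma 1:* Suppose that every fixed answer is correct for $S$ with probability at most $\beta$, and that $p_s\le f$ on a set $K\subseteq\mathbb R^m$ for every $s$. Then

$$\Pr[\,Y\in K\text{ and }D(Y)\text{ is correct for }S\,]\le\beta\int_K f(y)\,dy.$$

*Proof:* The probability equals

$$\int_K\ \sum_{s:\ D(y)\text{ is correct for }s}\Pr[S=s]\,p_s(y)\,dy.$$

For each $y$ the answer $D(y)$ is fixed, so the sum is at most $\beta f(y)$. ■

We use this inequality to reprove both lower bounds of Price and Woodruff [13].

### A. Sketching Frequency Moments

Fix $p\ge2$. A linear sketch for $F_p(x)=\|x\|_p^p$ consists of a random matrix $A\in\mathbb R^{m\times n}$ and an estimator. For each $x\in\mathbb R^n$, with probability at least $1-\delta$, the estimator must turn $Ax$ into a value in $(1\pm\epsilon)F_p(x)$.

Theorem 1 of [13] shows that $m=\Omega(n^{1-2/p})$ by hiding a spike in Gaussian noise. We keep that distribution, up to the constant in the spike's height, but condition on the spike's position. The estimator must then distinguish two Gaussians, which is a problem in one dimension.

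### B. Sparse Recovery

A $C$-approximate $\ell_2/\ell_2$ recovery scheme consists of a random matrix $A\in\mathbb R^{m\times n}$ and a decoder. For each $z\in\mathbb R^n$, with probability at least $1-\delta$, the decoder must turn $Az$ into a vector $\hat z$, not necessarily sparse, such that

$$\|\hat z-z\|_2\le C\min_{k\text{-sparse }z'}\|z-z'\|_2 .$$

Theorem 3 of [13] gives $m=\Omega(k\log(n/k)/\log C)$ for large $C$ and $\delta<1/2$. Its proof, partly imported from [12], starts with a code that has large distance and uniform marginals. It bounds a mutual information from above by the Shannon-Hartley theorem, the chain rule and data processing. It bounds the same quantity from below by Gaussian tail estimates and Fano's inequality.

Our main contribution is a proof that needs none of these steps. We place one random integer in each of $k$ blocks of coordinates and add Gaussian noise. A fixed guess is close to the signal with probability at most $(k/n)^{k/2}$. The sketch usually falls in an $\ell_1$ ball whose volume, multiplied by the peak of the noise density, is $O(C)^m$. Lemma 1 with a *constant* $f$ then gives $O(C)^m\ge(n/k)^{k/2}$.

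Theorem 11 of [13] is an upper bound of $O(k+k\log^*k\,\log(n/k)/\log C)$ measurements. Section III-B obtains this count without the $\log^*k$ by a standard argument. The decoder there searches over all supports, so it does not replace the efficient algorithm of [13].

**Related work.** Lemma 1 is not new. It is the maximal leakage bound of Esposito, Gastpar and Issa [9], restricted to a set $K$. Esposito [8] evaluates such a bound as a volume, for low-rank estimation under bounded noise. The underlying picture is Shannon's sphere packing [14].

Do Ba, Indyk, Price and Woodruff [6] use volumes against deterministic recovery schemes, but turn to communication complexity for randomized ones. Candès and Davenport [4] use a packing and Fano's inequality. Venkataramanan and Johnson [15] keep the packing and replace Fano's inequality by a Rényi divergence bound. The idea of counting the signals near one guess, in place of building a packing, appears in Duchi and Wainwright [7]. Blocks and Gaussian noise are already used in [12], [13].

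The closest argument we know is that of Kunsch and Wnuk [10, Lemma 2.1], for randomized approximation of $\ell_p$ vectors in the $\ell_q$ norm. It also avoids entropy and packings. It decomposes the Gaussian density into level sets, compares intersections of balls at each level, and integrates using an estimate for the Gaussian norm. As stated, that lemma would give a factor $1/C^2$ here rather than $1/\log C$. We need just one ball and the maximum of the density.

Section II is a routine instance of Le Cam's two-point method [11] and may well be known to experts. Andoni, Nguyen, Polyanskiy and Wu [1] also use the fact that most columns of $A$ are short. By a longer $\chi^2$ calculation over all spike positions, they obtain the stronger bound $\Omega(n^{1-2/p}\log n)$ for $p>2$.

**Conventions.** Algorithms are measurable. In both lower bounds we make the same two reductions as [13].

First, once the input distribution is chosen, averaging lets us fix $A$ and the algorithm's coins so that it succeeds with probability at least $1-\delta$ over the input.

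Second, we may assume that $m\le n$ and that $A$ has orthonormal rows, because $Ax$ can be computed from orthonormal measurements whose span contains the rows of $A$. Thus $A$ maps $N(0,\sigma^2I_n)$ to $N(0,\sigma^2I_m)$.

Finally, $m\ge1$ whenever $\delta<1/2$, since the inputs $0$ and $e_1$ have no valid output in common.

## II. Lower Bound for Frequency Moments

*Theorem 2 (Theorem 1 of [13]):* For fixed $p\ge2$, a linear sketch for $F_p$ with $\epsilon<1/2$ and $\delta\le1/3$ has $m=\Omega(n^{1-2/p})$ rows.

Draw $w\sim N(0,I_n)$, a uniform index $\ell\in[n]$ and a uniform bit $Z$, all independently. Let $M=(12\,\mathbf E\|w\|_p^p)^{1/p}=\Theta(n^{1/p})$. The input is

$$x=w+3MZe_\ell .$$

Set $Z'=1$ if the estimate computed from $Ax$ is at least $2M^p$, and $Z'=0$ otherwise.

*Lemma 3:* $\Pr[Z'=Z]\le\frac12+M\sqrt{m/n}$.

*Proof:* Condition on $\ell$ and put $a=3M\|Ae_\ell\|_2$. After a rotation, the sketch has distribution $N(Zae_1,I_m)$ given $Z$. Let $\varphi$ be the standard normal density. Both conditional densities are at most

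$$f(y)=\varphi\big(\mathrm{dist}(y_1,[0,a])\big)\prod_{i>1}\varphi(y_i).$$

The first factor consists of two half bell curves joined by a flat piece of length $a$, so $\int f=1+a/\sqrt{2\pi}$. Lemma 1 with $\beta=1/2$ and $K=\mathbb R^m$ gives

$$\Pr[Z'=Z\mid\ell]\le\tfrac12+M\|Ae_\ell\|_2 .$$

The squared column norms of $A$ sum to $m$, so $\mathbf E_\ell\|Ae_\ell\|_2\le\sqrt{m/n}$. ■

*Proof of Theorem 2:* By Markov's inequality, $\|w\|_p\le M$ with probability at least $11/12$. On this event $F_p(x)\le M^p$ if $Z=0$, while $F_p(x)\ge(2M)^p\ge4M^p$ if $Z=1$. A valid estimate then yields $Z'=Z$. Hence $\Pr[Z'=Z]\ge\frac23-\frac1{12}=\frac12+\frac1{12}$, and Lemma 3 gives $m\ge n/(12M)^2=\Omega(n^{1-2/p})$. ■

## III. Bounds for Sparse Recovery

### A. Lower bound for $C\gg1$

*Theorem 4 (Theorem 3 of [13]):* Let $1\le k\le n$ and $C\ge1$. Every $C$-approximate $\ell_2/\ell_2$ recovery scheme with $\delta<1/2$ has

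$$m\ge\frac{k\log(n/k)}{2\log(6000\,C)}.$$

This is $\Omega(k\log(n/k)/\log C)$ whenever $C$ is bounded away from $1$, which includes the range $C\gg1$ treated in [13].

Take $k$ disjoint blocks of $b=\lfloor n/k\rfloor\ge n/(2k)$ coordinates. Independently in each block, choose a uniform position and give it a uniform value in $\{\pm1,\pm2,\pm3,\pm4\}$. Set all other coordinates to zero, and call the resulting $k$-sparse vector $x$. Put

$$\tau=\sqrt{k/n},\qquad\sigma=\frac{\tau}{18C},$$

and draw $w\sim N(0,\sigma^2I_n)$ independently of $x$. The input is $z=x+w$ and its sketch is $y=Az$. Call a vector $v$ *correct* for $x$ if $\|v-x\|_2\le\sqrt k/3$.

*Lemma 5:* A fixed $v\in\mathbb R^n$ is correct with probability at most $(k/n)^{k/2}$.

*Proof:* Round $v$ to a nearest integer vector $\bar v$. Each coordinate where $x$ and $\bar v$ differ contributes at least $1/4$ to $\|v-x\|_2^2$. If $v$ is correct, there are at most $4k/9$ such coordinates, so $x$ equals $\bar v$ on at least $k/2$ blocks. The blocks match independently, each with probability at most $1/(8b)\le k/(4n)$. A union bound over the set of matching blocks gives probability at most $2^k(k/(4n))^{k/2}=(k/n)^{k/2}$. ■

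*Lemma 6:* With probability at least $1/4$, the output $\hat z$ is correct and $\|y\|_1\le36m\tau$.

*Proof:* Markov's inequality for $\|w\|_2^2$ shows that $\|w\|_2\le3\sigma\sqrt n=\sqrt k/(6C)$, except with probability at most $1/9$. If this holds and recovery succeeds, then since $x$ is $k$-sparse,

$$\|\hat z-x\|_2\le\|\hat z-z\|_2+\|w\|_2\le(C+1)\|w\|_2\le\sqrt k/3 .$$

The coordinates of $z$ have mean zero, are uncorrelated, and have variance at most $7.5/b+\sigma^2\le16\tau^2$. Each row of $A$ is a unit vector, so $\mathbf E[y_i^2]\le16\tau^2$ and $\mathbf E\|y\|_1\le4m\tau$. Thus $\|y\|_1\le36m\tau$, except with probability at most $1/9$.

All three events hold with probability at least $\frac12-\frac29>\frac14$. ■

*Proof of Theorem 4:* The $\ell_1$ ball $K\subset\mathbb R^m$ of radius $36m\tau$ has volume $(72m\tau)^m/m!\le(72e\tau)^m$. Given $x$, the sketch is $N(Ax,\sigma^2I_m)$, so its density never exceeds $f=(\sqrt{2\pi}\,\sigma)^{-m}$. Lemma 1 with $S=x$, together with Lemmas 5 and 6, gives

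$$\frac14\le\Big(\frac kn\Big)^{k/2}\Big(\frac{72e\tau}{\sqrt{2\pi}\,\sigma}\Big)^m\le\Big(\frac kn\Big)^{k/2}(1500\,C)^m .$$

Since $m\ge1$, we get $(n/k)^{k/2}\le(6000\,C)^m$. Taking logarithms proves the theorem. ■

### B. Upper bound for $C\gg1$

This subsection is independent of the lower bounds. It combines the net argument of Baraniuk, Davenport, DeVore and Wakin [2] with the least squares decoder of Cohen, Dahmen and DeVore [5]. The only change is that the distortion may be large.

Let $A$ have independent $N(0,1/m)$ entries. We use two standard facts.

- For $0<\eta\le1$, the unit sphere of $\mathbb R^d$ has an $\eta$-net of size at most $(3/\eta)^d$ (see [2]).
- For a unit vector $v$, the quantity $(ae^{(1-a^2)/2})^m$ bounds $\Pr[\|Av\|_2\le a]$ when $0<a<1$, and bounds $\Pr[\|Av\|_2\ge a]$ when $a>1$. This is the Chernoff bound [3] for $\chi^2_m$.

*Lemma 7:* Let $L\ge4$. For some $m=O(k+k\log(n/k)/\log L)$, with probability at least $7/8$, every $2k$-sparse $v$ satisfies $\|v\|_2\le2L\|Av\|_2$.

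*Proof:* Put $\eta=1/(4L^2)$. For each union of two $k$-subsets of $[n]$, take an $\eta$-net of the unit vectors supported there. These nets have at most $N=(12eL^2n/k)^{2k}$ points in total. Each point $u$ violates $1/L\le\|Au\|_2\le L$ with probability at most $2(2/L)^m\le2L^{-m/2}$. With $m=\lceil2\log(16N)/\log L\rceil$, there is no violation with probability at least $7/8$.

On this event, let $U$ be the maximum of $\|Av\|_2$ over $2k$-sparse unit vectors. Each such $v$ differs from a net point by a $2k$-sparse vector of norm at most $\eta$. Therefore $U\le L+\eta U$, so $U\le2L$, and $\|Av\|_2\ge1/L-\eta U\ge1/(2L)$. ■

*Theorem 8:* For $C\ge52$, there is a $C$-approximate $\ell_2/\ell_2$ recovery scheme with $\delta\le1/4$ and $m=O(k+k\log(n/k)/\log C)$.

*Proof:* Apply Lemma 7 with $L=C/13$, and output a $k$-sparse $\hat z$ that minimizes $\|A\hat z-Az\|_2$. Let $z^*$ be a best $k$-sparse approximation to $z$. By Markov's inequality, $\|A(z-z^*)\|_2\le3\|z-z^*\|_2$ with probability at least $8/9$. So with probability at least $1-\frac18-\frac19>\frac34$,

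$$\|\hat z-z^*\|_2\le2L\|A(\hat z-z^*)\|_2\le4L\|A(z-z^*)\|_2\le12L\|z-z^*\|_2 ,$$

where the middle step uses the minimality of $\hat z$. Hence $\|\hat z-z\|_2\le(12L+1)\|z-z^*\|_2\le C\|z-z^*\|_2$. ■
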